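\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newcommand{\koop}{\mathcal{K}}
\newcommand{\obs}{\mathcal{F}}
\newcommand{\dict}{\mathcal{D}}
\newcommand{\man}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gh}{\hat G}
\newcommand{\Ah}{\hat A}
\newcommand{\Kh}{\hat K}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{The Galerkin Limit of Extended Dynamic Mode Decomposition:\\
A Proof from the Normal Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extended Dynamic Mode Decomposition (EDMD) fits a matrix to snapshot pairs in
order to approximate the Koopman operator on the span of a dictionary of
observables. Williams, Kevrekidis, and Rowley showed that it becomes a Galerkin
method as the amount of data grows. Because EDMD is defined by a pseudoinverse,
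which is a discontinuous function of a matrix, later proofs either assume that
the dictionary is linearly independent, or show that the rank of the sample Gram
matrix stabilizes and then invoke a continuity theorem. We give a proof that does
neither. A one--line identity, read off from the normal equations, bounds the
error in the EDMD matrix by the quadrature error. Almost sure convergence and the
Monte Carlo rate both follow from this bound, for arbitrary dictionaries and for
both deterministic and Markov data. The only result quoted in the proof is the
strong law of large numbers.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A nonlinear dynamical system can be studied through its states, or through
functions of its states. The second description has the advantage of being
linear: the functions, called \emph{observables}, are advanced in time by the
\emph{Koopman operator}~\cite{Koopman}. The price is infinite dimension, so any
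computation must be confined to the span of a finite \emph{dictionary}. If the
governing equations are known, this can be done by a Galerkin method. If only
data are available, one can use Extended Dynamic Mode Decomposition
(EDMD)~\cite{WKR}, which solves a least squares problem instead.

The main theorem of Williams, Kevrekidis, and
Rowley~\cite[Secs.~2.3 and 5.1]{WKR} is that these two procedures agree in the
limit of large data. Given $M$ snapshot pairs, EDMD returns $G_M^+A_M$, where
$G_M$ and $A_M$ are sample means and $+$ is the Moore--Penrose pseudoinverse.
Their argument applies the law of large numbers to $G_M$ and $A_M$ and concludes
that the output converges. This is valid if the limit of $G_M$ is invertible, as
their formula for the limit presumes. However, they also explain that linearly
dependent dictionaries are to be expected when the state space is
unknown~\cite[Sec.~3 and App.~A]{WKR}, and then something more is needed. For
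instance, the scalars $G_M=A_M=1/M$ tend to zero, but $G_M^+A_M=1$ does not tend
to $0^+0=0$.

Several later works have returned to this theorem. Klus, Koltai, and
Sch\"utte~\cite{KKS} and Korda and Mezi\'c~\cite{KM} treat the invertible case,
the latter through an explicit appeal to the continuity of matrix inversion.
Finite data bounds, also for linearly independent dictionaries, are given in
Refs.~\cite{Philipp,LLLK,Fassler}. The closest work, and the simplest proof known
to us that allows a singular limit, is that of Bramburger and
Fantuzzi~\cite[Lemma~4.1 and Theorem~4.1]{BF}. They prove that $G_M$ eventually
has the same rank as its limit, and then use the theorem that pseudoinversion is
continuous along sequences of constant rank~\cite{Stewart}.

In this manuscript, we show that the convergence of $G_M^+$ never has to be
considered. We use only two facts about the EDMD matrix: it solves the normal
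equations, and its columns lie in the range of the \emph{limiting} Gram matrix.
Together they give an exact expression for the error, in which the only
pseudoinverse is that of a fixed, nonrandom matrix.

In Sec.~\ref{sec:edmd}, we define the two methods, state and prove the theorem
for deterministic data, and compare the proof with earlier ones.
Section~\ref{sec:sampling} covers other sampling schemes and the truncated
singular value decomposition. In Sec.~\ref{sec:stochastic}, we check that the
same proof applies to Markov processes, and Sec.~\ref{sec:conclusions} concludes.

\section{EDMD and Its Galerkin Limit}
\label{sec:edmd}

The definitions are collected in Sec.~\ref{subsec:definitions}, and the normal
equations are derived in Sec.~\ref{subsec:normal}. The theorem is proved in
Sec.~\ref{subsec:convergence}, its spectral consequences are drawn in
Sec.~\ref{subsec:spectrum}, and Sec.~\ref{subsec:comparison} relates the argument
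to its predecessors. Throughout, $\|\cdot\|$ is the Frobenius norm.

\subsection{The Koopman Operator and Two Approximations}
\label{subsec:definitions}

Let $F:\man\to\man$ be a measurable map on a state space
$\man\subseteq\mathbb{R}^N$, and let $\rho$ be a probability measure on $\man$,
which need not be invariant. The Koopman operator is $\koop\phi=\phi\circ F$, and
the space of observables is $\obs=L^2(\man,\rho)$, with
$\langle p,q\rangle_\rho=\int\bar p\,q\,d\rho$. Fix a dictionary
$\dict=\{\psi_1,\dots,\psi_d\}$ of measurable functions with
$\psi_k,\koop\psi_k\in\obs$, and write it as a row vector,
$\Psi=[\psi_1\ \cdots\ \psi_d]$. \emph{We do not assume that the $\psi_k$ are
linearly independent.}

The data are pairs $(x_m,y_m)$, where the $x_m$ are drawn independently from
$\rho$ and $y_m=F(x_m)$. From the first $M$ pairs, EDMD computes
\begin{equation}
G_M=\frac1M\sum_{m=1}^M\Psi(x_m)^*\Psi(x_m),\qquad
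A_M=\frac1M\sum_{m=1}^M\Psi(x_m)^*\Psi(y_m),\qquad
K_M=G_M^+A_M .
\label{eq:edmd}
\end{equation}
The Galerkin method uses expectations in place of sample means. With $(x,y)$
distributed as one data pair,
\begin{equation}
\Gh=\E[\Psi(x)^*\Psi(x)],\qquad
\Ah=\E[\Psi(x)^*\Psi(y)],\qquad
\Kh=\Gh^+\Ah .
\label{eq:galerkin}
\end{equation}
These expectations exist by the Cauchy--Schwarz inequality, and their entries are
$\Gh_{ij}=\langle\psi_i,\psi_j\rangle_\rho$ and
$\Ah_{ij}=\langle\psi_i,\koop\psi_j\rangle_\rho$. If the dictionary is
independent in $\obs$, then $\Kh=\Gh^{-1}\Ah$.

\subsection{The Normal Equations}
\label{subsec:normal}

Recall that for a Hermitian matrix $H$, the pseudoinverse $H^+$ has the same
range as $H$, and $H^+H=HH^+$ is the orthogonal projector onto that range. Put
$Q=I-\Gh\Gh^+$. Then $\E\|\Psi(x)Q\|^2=\tr(Q\Gh Q)=0$, so $Q\Psi(x)^*=0$ almost
surely; that is,
\begin{equation}
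\Psi(x)^*\in\ran\Gh\qquad\text{for $\rho$-almost every $x$.}
\label{eq:range}
\end{equation}
It follows that $Q\Ah=\E[Q\Psi(x)^*\Psi(y)]=0$, which is the first of the
equations
\begin{equation}
\Gh\Kh=\Ah,\qquad G_MK_M=A_M .
\label{eq:normal}
\end{equation}
The second is the same statement for a pair $(x,y)$ chosen uniformly from the
$M$ data pairs, whose expectations are the sample means.

The first equation is what makes $\Kh$ a Galerkin approximation. For any
observable $\phi=\Psi a$ with $a\in\mathbb{C}^d$, the residual satisfies
\begin{equation}
\langle\psi_i,\ \koop\phi-\Psi\Kh a\rangle_\rho=\bigl((\Ah-\Gh\Kh)a\bigr)_i=0,
\qquad i=1,\dots,d,
\label{eq:orthogonal}
\end{equation}
so $\Psi\Kh a$ is the orthogonal projection of $\koop\phi$ onto the span of
$\dict$.

\subsection{Convergence to the Galerkin Method}
\label{subsec:convergence}

We measure the quadrature error, and the variance of a single sample, by
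\begin{align*}
\varepsilon_M&=\|\Gh^+\|\,\max\bigl\{\|G_M-\Gh\|,\ \|A_M-\Ah\|\bigr\},\\
\sigma^2&=\E\|\Psi(x)^*\Psi(x)-\Gh\|^2+\E\|\Psi(x)^*\Psi(y)-\Ah\|^2 .
\end{align*}

\begin{theorem}
Almost surely, $K_M\to\Kh$ as $M\to\infty$, and
\begin{equation}
\|K_M-\Kh\|\le\frac{\varepsilon_M}{1-\varepsilon_M}\bigl(1+\|\Kh\|\bigr)
\qquad\text{whenever }\varepsilon_M<1 .
\label{eq:bound}
\end{equation}
If $\sigma<\infty$, the rate is $\mathcal{O}(M^{-1/2})$ in probability: for
$0<\eta<1$, $c=\|\Gh^+\|\sigma/\sqrt\eta$, and each $M\ge4c^2$, the inequality
$\|K_M-\Kh\|\le2c\,(1+\|\Kh\|)M^{-1/2}$ holds with probability at least $1-\eta$.
\end{theorem}

\begin{proof}
By \eqref{eq:range}, almost surely every $\Psi(x_m)^*$ lies in $\ran\Gh$. Then
$\ran K_M\subseteq\ran G_M\subseteq\ran\Gh$, so $K_M=\Gh^+\Gh K_M$. Subtracting
$\Kh=\Gh^+\Ah$ and using $G_MK_M=A_M$ gives
\begin{equation}
K_M-\Kh=\Gh^+(\Gh K_M-\Ah)=\Gh^+\bigl[(A_M-\Ah)-(G_M-\Gh)K_M\bigr].
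\label{eq:identity}
\end{equation}
Hence
\[
\|K_M-\Kh\|\le\varepsilon_M\bigl(1+\|K_M\|\bigr)
\le\varepsilon_M\bigl(1+\|\Kh\|\bigr)+\varepsilon_M\|K_M-\Kh\|,
\]
which rearranges to \eqref{eq:bound}. The strong law of large numbers (sample
means of independent, identically distributed, integrable variables converge
almost surely to their expectation) gives $\varepsilon_M\to0$, and so
$K_M\to\Kh$.

For the rate, variances of independent terms add, so
$\E\,\varepsilon_M^2\le\|\Gh^+\|^2\sigma^2/M$. By Markov's inequality,
$\varepsilon_M\le cM^{-1/2}\le\frac12$ with probability at least $1-\eta$. Insert
this in \eqref{eq:bound}.
\end{proof}

The condition $\sigma<\infty$ is the usual one for Monte Carlo integration, and
is left implicit in Ref.~\cite{WKR}. It is not needed for convergence, but
without it the rate can fail, as App.~\ref{app:variance} shows.

\subsection{Eigenvalues, Eigenfunctions, and Modes}
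\label{subsec:spectrum}

EDMD reports an eigenvalue of $K_M$ together with the eigenfunction $\Psi\xi$ and
the mode $(w^*B)^T$. Here $\xi$ and $w$ are right and left eigenvectors with
$w^*\xi=1$, and $B$ is the fixed matrix that expresses (or approximates) the state
as $x^T=\Psi(x)B$. These quantities inherit the convergence of $K_M$ by the
standard contour argument~\cite[Ch.~II]{Kato}, which we include for completeness.

Write $\Delta_M=\|K_M-\Kh\|$. Let $\mu$ be an eigenvalue of $\Kh$, and let
$\Gamma$ be a circle around $\mu$ with no other eigenvalue on or inside it. By
the Neumann series, $(z-K_M)^{-1}=(z-\Kh)^{-1}+\mathcal{O}(\Delta_M)$ uniformly
on $\Gamma$ for large $M$. Therefore, the spectral projectors satisfy
\[
\Pi_M=\frac1{2\pi i}\oint_\Gamma(z-K_M)^{-1}\,dz=\hat\Pi+\mathcal{O}(\Delta_M),
\]
where $\hat\Pi$ is the corresponding projector for $\Kh$. Their traces are
integers that count the eigenvalues inside $\Gamma$, so they are eventually
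equal. Since $\Gamma$ can be arbitrarily small, the eigenvalues converge with
their multiplicities. If $\mu$ is simple, then $\hat\Pi=\xi w^*$, and for large
$M$,
\[
\mu_M=\tr(K_M\Pi_M),\qquad \xi_M=\Pi_M\xi,\qquad
w_M^*=\frac{w^*\Pi_M}{w^*\Pi_M\xi}
\]
are an eigenvalue of $K_M$ and its eigenvectors, with $w_M^*\xi_M=1$. They are
within $\mathcal{O}(\Delta_M)$ of $\mu$, $\xi$, and $w^*$, so the eigenfunction
and the mode converge at that rate as well. For a repeated eigenvalue, individual
eigenvectors need not converge, but the combined contribution $\Psi\Pi_MB$ to the
expansion of the state does.

\subsection{Relationship with Earlier Proofs}
\label{subsec:comparison}

All of these proofs begin with the law of large numbers, as in Ref.~\cite{WKR}.
They differ in how they pass from $G_M$ and $A_M$ to $K_M$. Bramburger and
Fantuzzi~\cite{BF} use three steps: (a) the inclusion
$\ker\Gh\subseteq\ker G_M$, (b) an estimate on the positive eigenvalues, which
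shows that the ranks eventually agree, and (c) the continuity theorem for the
pseudoinverse. Step (a) is equivalent to the range inclusion used above, and we
owe it to them. Steps (b) and (c) are replaced by \eqref{eq:identity}, which holds
for \emph{every} $M$, including those for which the ranks differ. The rate, which
requires a separate perturbation estimate in the continuity approach, comes from
the same line.

If $\Gh$ is invertible, then the range inclusion is trivial. In that special case
the continuity argument for convergence alone is already as short as ours, and
the saving is that nothing further is needed for the rate or for dependent
dictionaries.

The algebra itself is classical. Moving the error term to the left hand side is
the textbook way to bound the solution of a perturbed nonsingular
system~\cite[Sec.~7.1]{Higham}, and \eqref{eq:identity} is a close relative of
Ben-Israel's formula $(H+E)^+=(I+H^+E)^{-1}H^+$ for small perturbations that
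respect the row and column spaces of $H$~\cite{BenIsrael}. Combining a variance
computation with Markov's inequality to bound the EDMD error is also
standard~\cite{Philipp}. Our contribution is the observation that, once
\eqref{eq:range} is known, the argument for nonsingular systems proves the entire
theorem.

\section{The Choice of Sampling and Regularization}
\label{sec:sampling}

Ref.~\cite{WKR} also mentions other ways of placing the data, and regularizes
\eqref{eq:edmd} by a truncated singular value decomposition. Both are covered by
the argument above.

The bound \eqref{eq:bound} is deterministic. It requires only that
$\Psi(x_m)^*\in\ran\Gh$ at each data point, and it remains true if the weights
$1/M$ are replaced by any nonnegative weights that sum to one. The range
condition holds almost surely if each $x_m$ has law $\rho$, whether or not the
samples are independent. It holds at every point if $\Gh$ is invertible. If the
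dictionary is continuous, it holds on the whole support of $\rho$, because
$\Psi Q$ is then continuous and vanishes almost everywhere. Consequently,
$K_M\to\Kh$ almost surely along a stationary ergodic trajectory, with Birkhoff's
theorem in place of the strong law. Likewise, a grid that satisfies the range
condition and computes $\Gh$ and $\Ah$ with error $\mathcal{O}(M^{-p})$, $p>0$,
computes $\Kh$ with error $\mathcal{O}(M^{-p})$.

For the truncation, suppose $\Gh\ne0$ and let $\gamma$ be its smallest positive
eigenvalue. A unit eigenvector $v$ of $G_M$ with a positive eigenvalue lies in
$\ran G_M\subseteq\ran\Gh$, so that eigenvalue is
$v^*G_Mv\ge\gamma-\|G_M-\Gh\|$. Any fixed cutoff below $\gamma$ therefore
eventually discards only zero singular values, and the truncated method returns
$K_M$.

\section{Stochastic Data and the Stochastic Koopman Operator}
\label{sec:stochastic}

Now let the data come from a Markov process, $y_m=F(x_m;\omega_m)$, where $F$ is
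jointly measurable and the $\omega_m$ are independent, identically distributed,
and independent of the initial states. This includes a stochastic differential
equation sampled at a fixed time lag. The role of $\koop$ is played by the
stochastic Koopman operator~\cite{Mezic},
\[
(\tilde\koop\phi)(x)=\E_\omega\bigl[\phi(F(x;\omega))\bigr].
\]
We assume that $\psi_k$ and $\tilde\koop|\psi_k|$ belong to $\obs$. This is
automatic for a dictionary in $\obs$ if $\tilde\koop$ maps $\obs$ into itself.

The relation $y=F(x)$ was used in Sec.~\ref{sec:edmd} only to see that $\Ah$
exists and to identify its entries. In the present setting, Tonelli's theorem and
the Cauchy--Schwarz inequality give
\[
\E\bigl|\psi_i(x)\psi_j(y)\bigr|
=\bigl\langle|\psi_i|,\tilde\koop|\psi_j|\bigr\rangle_\rho<\infty,
\]
and integrating over $\omega$ first gives
$\Ah_{ij}=\langle\psi_i,\tilde\koop\psi_j\rangle_\rho$. Thus
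\eqref{eq:orthogonal} holds with $\tilde\koop$ in place of $\koop$, so $\Kh$ is
the Galerkin approximation of $\tilde\koop$. The pairs $(x_m,y_m)$ are still
independent and identically distributed. As a result, \emph{the theorem, its
proof, and the spectral consequences in Sec.~\ref{subsec:spectrum} hold word for
word for Markov data.}

\section{Conclusions}
\label{sec:conclusions}

We have proved that EDMD converges almost surely to a Galerkin method for
deterministic and Markov data, with no independence assumption on the dictionary,
and at the Monte Carlo rate when the variance is finite. The passage from the
sample means to the EDMD matrix consists of the range inclusion \eqref{eq:range}
and the identity \eqref{eq:identity}. It uses neither a rank argument nor the
continuity of any inverse. As in Ref.~\cite{WKR}, the dictionary is held fixed;
how well $\Kh$ approximates the Koopman operator as the dictionary grows is a
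different question, studied in Refs.~\cite{KM,LLLK}.

\appendix
\section{EDMD with Infinite Variance}
\label{app:variance}

This example shows that the assumption $\sigma<\infty$ cannot simply be removed
from the statement about the rate. Let $x=(t,s)\in\mathbb{R}^2$, where $t$ has
Student's distribution with three degrees of freedom and $s$ is an independent
standard normal variable. The map $F(t,s)=(t\sgn s,\,s)$ preserves this
distribution. For the dictionary consisting of $\psi(t,s)=t$ alone, we have
$\Gh=3$, $\Ah=\Kh=0$, and
\[
K_M=\frac{\sum_{m=1}^M Z_m}{\sum_{m=1}^M t_m^2},\qquad Z_m=t_m^2\sgn s_m .
\]
The $Z_m$ are independent, identically distributed, and symmetric, and
$\mathbb{P}(|Z_m|>u)\sim Cu^{-3/2}$ as $u\to\infty$ for some $C>0$. For such
variables, $M^{-2/3}\sum_{m\le M}Z_m$ converges in distribution to a
nondegenerate symmetric stable law of index $3/2$~\cite[Sec.~XVII.5]{Feller}.
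Since $M^{-1}\sum_{m\le M}t_m^2\to3$ almost surely, $M^{1/3}K_M$ also has a
nondegenerate stable limit. EDMD therefore converges, as the theorem asserts, but
its error is of order $M^{-1/3}$.

\begin{thebibliography}{99}

\bibitem{Koopman}
B.~O. Koopman, ``Hamiltonian systems and transformation in Hilbert space,''
\emph{Proc. Natl. Acad. Sci. USA}, vol.~17, pp.~315--318, 1931.

\bibitem{WKR}
M.~O. Williams, I.~G. Kevrekidis, and C.~W. Rowley, ``A data-driven
approximation of the Koopman operator: Extending dynamic mode decomposition,''
\emph{J. Nonlinear Sci.}, vol.~25, pp.~1307--1346, 2015. Section numbers refer to
arXiv:1408.4408.

\bibitem{KKS}
S.~Klus, P.~Koltai, and C.~Sch\"utte, ``On the numerical approximation of the
Perron--Frobenius and Koopman operator,'' \emph{J. Comput. Dyn.}, vol.~3,
pp.~51--79, 2016. arXiv:1512.05997.

\bibitem{KM}
M.~Korda and I.~Mezi\'c, ``On convergence of extended dynamic mode decomposition
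to the Koopman operator,'' \emph{J. Nonlinear Sci.}, vol.~28, pp.~687--710, 2018.
arXiv:1703.04680.

\bibitem{Philipp}
F.~M. Philipp, M.~Schaller, S.~Boshoff, S.~Peitz, F.~N\"uske, and K.~Worthmann,
``Variance representations and convergence rates for data-driven approximations
of Koopman operators,'' \emph{Physica D}, vol.~492, 135223, 2026.
arXiv:2402.02494.

\bibitem{LLLK}
L.~Llamazares-Elias, S.~Llamazares-Elias, J.~Latz, and S.~Klus, ``Data-driven
approximation of Koopman operators and generators: Convergence rates and error
bounds,'' arXiv:2405.00539, 2024.

\bibitem{Fassler}
D.~Fassler, R.~Morris, J.~Bramburger, and S.~Brugiapaglia, ``Finite-data error
bounds for approximating the Koopman operator: Sampling measures,
super-polynomial convergence and regularization,'' arXiv:2609.31817, 2026.

\bibitem{BF}
J.~J. Bramburger and G.~Fantuzzi, ``Auxiliary functions as Koopman observables:
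Data-driven analysis of dynamical systems via polynomial optimization,''
\emph{J. Nonlinear Sci.}, vol.~34, 2024. Statement numbers refer to
arXiv:2303.01483.

\bibitem{Stewart}
G.~W. Stewart, ``On the continuity of the generalized inverse,''
\emph{SIAM J. Appl. Math.}, vol.~17, pp.~33--45, 1969.

\bibitem{Kato}
T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd~ed. Springer, 1976.

\bibitem{Higham}
N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd~ed.
SIAM, 2002.

\bibitem{BenIsrael}
A.~Ben-Israel, ``On error bounds for generalized inverses,''
\emph{SIAM J. Numer. Anal.}, vol.~3, pp.~585--592, 1966.

\bibitem{Mezic}
I.~Mezi\'c, ``Spectral properties of dynamical systems, model reduction and
decompositions,'' \emph{Nonlinear Dyn.}, vol.~41, pp.~309--325, 2005.

\bibitem{Feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications},
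vol.~II, 2nd~ed. Wiley, 1971.

\end{thebibliography}
\end{document}
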